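# Agenda Control in Locally Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a network report their beliefs truthfully and update by the locally Bayesian rule of Li and Tan (2020). A chair, who knows the network but sees neither signals nor reports, chooses a finite order in which they speak. What can she make them conclude? The answer depends on *wheels*: chordless circles of four or more agents who have a common neighbor. Without a wheel, she can inflate the weight on a signal but never make it negative. Now suppose the network contains a *cart*, an induced subnetwork made of disjoint wheels attached at their rims to a tree. The cart's *audience* consists of the agents reachable from it through outsiders who have at most one link to the tree and no other link to the cart. With two wheels, the chair can make the audience agree on any integer-weighted sum of its members' signals, up to a multiple of the cart's own evidence. One wheel is not enough. With $k+2$ wheels, she can implement any integer matrix of weights of rank $k$ in the same sense. A large periodic lattice of dimension at least two either has no wheel or has such carts with all but boundedly many agents in the audience. In a random network with $I$ agents and vanishing link probability, the threshold for control of almost everyone is $I^{-5/8}$.

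JEL: D72, D83, D85

Keywords: locally Bayesian learning, agenda control, order of speaking, echo chambers

## 1 Introduction

A person who runs a discussion often has no control over what is said, but complete control over who speaks next. A moderator calls on speakers, and an online platform decides whose opinion is shown to her friends today. If listeners average what they hear, this power is bounded, because every opinion stays between the most extreme initial opinions. One might expect it to be smaller still if listeners remember everything and try to remove information they have already counted. We show that it can be far larger.

Our agents are those of Li and Tan (2020). Each knows her neighbors and the links among them, takes this local network to be the whole network, and updates by Bayes' rule. In log-likelihood ratios, every report is then a sum of the signals with integer weights, and the correct posterior has all weights equal to one. Li and Tan ask when the weights are correct. We ask which weights can be *chosen* by a chair who fixes the order of speakers in advance.

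The relevant feature of the network is the *wheel*, a simple circle that lies entirely within the view of one agent, its hub. Circles that nobody sees allow the chair to have signals counted many times. But in a network without wheels no weight ever falls, so unanimous evidence is never overturned (Proposition 1).

A hub gives the chair two further tools. She recognizes the echoes in her circle, so calling on her cancels them. She also cannot tell whether news from outside her circle is an echo, so calling on her makes the circle accept that news. With two wheels, the chair can create an echo in one, have it accepted in the other, and then cancel it. The correction looks like contrary evidence, and it can be echoed in turn.

Our main result is that these tools give exact control. Two wheels, suitably attached, let the chair bring an audience of any size to agree on any integer-weighted sum of its signals, or divide it into opposing camps (Proposition 2). With $k+2$ wheels she can split the audience into $k$ factions and dictate each faction's weight on each audience member's signal (Proposition 3). The same order works for every realization of the signals. She does not choose the weight on the signals held within the wheels and the tree that joins them, and some exception of this kind is unavoidable.

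These structures arise in standard networks. On large lattices of dimension at least two, our two cases are exhaustive (Proposition 4). In sparse random networks they are separated by a threshold (Proposition 5).

### Literature review

Li and Tan (2020) show that, with simultaneous reports, learning is strongly efficient exactly in social quilts. They identify two errors in other networks, repetition and oscillation. Li and Tan (2021) add limits on the depth of reasoning. We take the errors as given and study what they can be made to compute.

Our question is modeled on McKelvey (1976), who shows that an agenda setter can typically lead sincere majority voters to any point of a multidimensional policy space. Ottaviani and Sørensen (2001) ask who should speak first among experts with reputational concerns. The closest results on networks concern mechanical updating. Auletta et al. (2015) characterize the graphs on which a sequence of best responses can turn a minority into a majority. Bredereck and Elkind (2017) study the choice of update order under majority dynamics. The preprint arXiv:2612.15953 studies a chair's choice of opening speakers when listeners average. In these three models no order overturns unanimous initial opinions.

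Several of our tools are borrowed. Keeping a record of shared information on each link is the channel filter of Grime and Durrant-Whyte (1994). The coefficients in Lemma 1 are the counting numbers of generalized belief propagation (Yedidia, Freeman, and Weiss (2005)). The accompanying change of variables and conservation law have counterparts in Peltre (2020). Lemma 2 is a version of the time-reversal duality for linear particle systems (Liggett (1985)).

Section 2 describes the model, and Section 3 gives an example and two properties of the learning rule. Section 4 studies networks in which the chair's power is limited, and Section 5 those in which she has control. The Appendix contains the proofs.

## 2 The model

### 2.1 Network

The network is a finite undirected graph on $I$ agents, and $N_i$ is the set of agent $i$'s neighbors. A *clique* is a nonempty set of pairwise linked agents; single agents count. The letters $\sigma,\tau,\rho$ always denote cliques, and $\sigma h$ stands for $\sigma\cup\{h\}$.

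A *simple circle* is a circle of at least four agents with no other links among them. A *wheel* consists of a simple circle, its *rim*, and a further agent linked to the whole rim, its *hub*.

### 2.2 Information and communication

There are two equally likely states. Agent $i$ receives an initial signal with log-likelihood ratio $x_i\in\mathbb R$, which we simply call her signal. Signals are conditionally independent, so the correct posterior is $\sum_i x_i$. As in Li and Tan (2020), agents believe that their neighbors may receive further signals of any strength, so no report contradicts their model.

Each clique $\sigma$ has an *estimate* $\beta^\sigma$. For a single agent, $\beta^i$ is the log-likelihood ratio of her belief. For a larger clique, $\beta^\sigma$ is Li and Tan's higher-order estimate, formed from the reports that all members of $\sigma$ observe. Initially $\beta^i=x_i$, and all other estimates are zero.

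An *order* is a finite sequence of speakers, with repetitions allowed. Agents regard it as uninformative about the state. When $h$ speaks, she reports $\beta^h$ to her neighbors, and

$$\beta^\sigma\ \longleftarrow\ \beta^\sigma+\big(\beta^h-\beta^{\sigma h}\big)\qquad\text{whenever }\sigma h\text{ is a clique.}\tag{1}$$

All other estimates are unchanged. The term in parentheses is the part of the report that the members of $\sigma$ did not already share with $h$. They treat it as an independent signal. This is Li and Tan's rule, with the sum over reporting agents reduced to the one who speaks.

By (1), every estimate is a linear combination of the signals. Its coefficients, the *weights*, are integers that depend only on the network and the order. We also use a *restriction property*, immediate from (1): while only members of a set $H$ speak, the estimates of cliques within $H$ evolve as if $H$ were the entire network.

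## 3 Properties of the learning rule

EXAMPLE **1.** *One wheel has rim $(1,2,3,4)$ and hub $5$. Another has rim $(6,7,8,9)$ and hub $10$. Agents $1$ and $6$ are linked. The only informative signal is $x_1=1$.*

| Speakers | Their reports |
|---|---|
| 1, 6 | 1, 1 |
| 7, 8, 9, 6, 1 | 1, 1, 2, 2, 2 |
| 5 | 2 |
| 10, 6, 1 | 1, 1, 1 |
| 2, 3, 4, 1 | 1, 1, 0, 0 |
| 4, 3, 2, 1 | 0, 0, −1, −1 |

Table 1: Reversing a signal

In the second row, the signal travels around the second rim and is counted twice. Agent 5 cannot see this, and passes the inflated estimate to her whole circle. Agent 10 does see it, and her report removes the extra copy. The correction then travels around the first rim in both directions while agent 5 is silent. In the end agent 1 believes the exact opposite of her own signal, although nobody had any other evidence. ⋄

To follow longer orders we change variables. Define integers $c_\tau$ and numbers $y^\tau$, working down from the largest cliques, by

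$$\sum_{\tau\supseteq\sigma}c_\tau=1\qquad\text{and}\qquad\sum_{\tau\supseteq\sigma}y^\tau=\beta^\sigma\qquad\text{for every }\sigma .$$

Initially $y^\sigma=\beta^\sigma$. For a set of agents $H$, let $\chi(H)=\sum_{\sigma\subseteq H}(-1)^{|\sigma|-1}$. This is its Euler characteristic: agents minus links plus triangles, and so on.

LEMMA **1.** *A report $b$ by agent $h$ sets $y^\tau=c_\tau b$ for every $\tau$ containing $h$, and changes no other $y^\tau$. The total $\sum_\tau y^\tau$ never changes. Moreover, $\sum_{\tau:\,\tau\cap H\neq\emptyset}c_\tau=\chi(H)$ for every $H$.*

The second property says that collecting many signals is the same problem as spreading one.

LEMMA **2.** *Let $j$ be a speaker in the order $(h_1,\dots,h_T)$. The weight on $x_j$ in the final report equals $j$'s last report under the reversed order $(h_T,\dots,h_1)$, when $h_T$ has signal $1$ and all other signals are $0$.*

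By Lemma 1, the total of $1$ in the reversed order is an integer combination of the last reports. Hence the weights in any report have greatest common divisor one. In particular, no chair can prescribe all of them freely.

## 4 When is the chair's power limited?

PROPOSITION **1.** *The weights in every agent's estimate are nondecreasing over time under every order if and only if the network contains no wheel. In particular, without a wheel no weight is ever negative.*

If no agent sees a simple circle, then no agent believes that her neighbors have counted something twice. She therefore has nothing to correct, and each report adds to the evidence already circulating. If all signals favor one state, no order makes anyone favor the other.

A single wheel allows corrections, but need not allow reversals.

OBSERVATION **1.** *Suppose the network consists of a wheel and a tree that share one rim agent, with no other links. Then no agent ever puts negative weight on a signal.*

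## 5 When the chair controls what is learned

DEFINITION **1.** *A* ***cart with $q$ wheels*** *is a set of agents $B=F\cup W_1\cup\dots\cup W_q$ such that:*

- *the $W_k$ are disjoint wheels, and the* ***frame*** *$F$ induces a tree;*
- *$F$ meets each $W_k$ in a single rim agent $a_k$, its* ***axle****;*
- *every link within $B$ lies within $F$ or within one of the wheels.*

*An agent outside $B$ is* ***eligible*** *if she has at most one link to $F$ and no link to $B\setminus F$. The* ***audience*** *$R$ consists of the eligible agents who are joined to $F$ by a path of eligible agents.*

The links within the audience are unrestricted, as is the rest of the network. The network in Example 1 is a cart with frame $\{1,6\}$. Write

$$x_B=\sum_{j\in B}x_j,\qquad X=x_B+\sum_{j\in R}x_j,\qquad \chi=\chi(B\cup R).$$

### 5.1 Any consensus with two wheels

PROPOSITION **2.** *Let $B$ be a cart with two wheels and audience $R$. For any integers $(w_j)_{j\in R}$ and $(u_j)_{j\in R}$, there are an integer $w_0$ and an order such that, for all signals, the last report of each $i\in R$ is*

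$$z+u_i\,(X-\chi z),\qquad\text{where}\quad z=w_0x_B+\sum_{j\in R}w_jx_j .$$

*If all $w_j$ are zero, then $w_0=1$. The order has length $O(I^4M)$, where $M=1+\max_j(|w_j|+|u_j|)$ and the constant depends only on the maximum degree.*

With $u=0$, the audience unanimously reports $z$. Suppose the cart's members have no information of their own. Then the chair can make the audience agree on its correct posterior, however many echo chambers it contains. She can equally make it ignore any set of its members, or count their evidence with the wrong sign.

With $w=0$, agent $i$ reports $x_B+u_i(X-\chi x_B)$. If $X\ne\chi x_B$, large values of $|u_i|$ divide the audience into two arbitrarily confident camps, along any line the chair likes.

Observation 1 shows that two wheels cannot be replaced by one.

The proof treats each wheel as a memory that stores one number. When there is a single signal, the chair can use one wheel to move the audience's reports in unit steps, while the other preserves the unit. She can thus make each agent report any integer. By Lemma 2, the reversed order collects any weighted sum $z$ in a wheel. She then has $z$ recalled for each audience member in turn.

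### 5.2 Many factions with more wheels

Additional wheels allow the chair to add and subtract the stored numbers.

PROPOSITION **3.** *Let $B$ be a cart with $k+2$ wheels and audience $R$. Let $(w_{ij})_{i,j\in R}$ be an integer matrix of rank at most $k$. There are integers $w_{i0}$ and an order such that, for all signals, the last report of each $i\in R$ is*

$$w_{i0}\,x_B+\sum_{j\in R}w_{ij}x_j .$$

For example, if the only informed agents are $k$ members of the audience, the chair can choose separately how every audience member weighs every signal.

### 5.3 Lattices and random networks

Let $A\subset\mathbb Z^d\setminus\{0\}$ be a finite symmetric set that generates $\mathbb Z^d$. The *lattice of side $n$* has an agent at each point of $(\mathbb Z/n\mathbb Z)^d$. Two agents are linked if their difference lies in $A$.

PROPOSITION **4.** *Let $d\ge2$ and $q\geq 2$. If $A$ contains no simple circle of the infinite lattice, then all sufficiently large lattices have no wheel. Otherwise, there is a constant $K=K(A,q)$ such that all sufficiently large lattices have a cart with $q$ wheels whose audience contains all but $K$ agents.*

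The square lattice with four neighbors per agent is of the first kind. The triangular lattice and the square lattice with eight neighbors per agent are of the second. Letting agents see the circles around them can therefore greatly increase the chair's power.

PROPOSITION **5.** *Fix $q\ge2$. Link each pair of agents independently with probability $p$, and let $I\to\infty$. The following hold with probability tending to one.*

1. *If $pI^{5/8}\to0$, the network has no wheel.*
2. *If $pI^{5/8}\to\infty$ and $p\to0$, it has a cart with $q$ wheels whose audience contains all but a fraction $O(p)$ of the agents.*

## 6 Conclusion

Locally Bayesian agents remember what they have heard and cancel the echoes they can see. In a cart, these two abilities let a chair use the order of speaking as a program that stores and combines the agents' evidence. She needs no false report and no knowledge of the signals.

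Our results have three limits. They describe the last reports in a finite conversation, and opinions may move again if it continues. The chair must know the network. Finally, we do not classify the networks that contain wheels but no cart with two of them.

## A Appendix: Proofs

### A.1 Proofs for Sections 3 and 4

**Proof of Lemma 1:** Replace $y^\tau$ by $c_\tau\beta^h$ for every $\tau\ni h$. If $\sigma h$ is a clique, this changes $\sum_{\tau\supseteq\sigma}y^\tau$ by

$$\sum_{\tau\supseteq\sigma h}(c_\tau\beta^h-y^\tau)=\beta^h-\beta^{\sigma h}.$$

Otherwise the sum is unchanged. This is rule (1). The total changes by $\sum_{\tau\ni h}(c_\tau\beta^h-y^\tau)=0$.

The indicator of $\tau\cap H\ne\emptyset$ equals $\sum_{\sigma\subseteq\tau\cap H}(-1)^{|\sigma|-1}$. Multiplying by $c_\tau$ and summing over $\tau$ gives the last claim. ∎

**Proof of Lemma 2:** For $s<t$, let $\kappa_{st}$ be the sum of $c_\tau$ over the cliques that contain $h_s$ and $h_t$ but no $h_r$ with $s<r<t$. By Lemma 1, the report at time $t$ is

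$$b_t=\sum_{\tau\ni h_t}y^\tau=x_{h_t}\mathbf 1\{t\text{ is }h_t\text{'s first turn}\}+\sum_{s<t}\kappa_{st}b_s .$$

So the weight on $x_j$ in $b_T$ is the sum of the products $\kappa_{t_0t_1}\cdots\kappa_{t_{l-1}t_l}$ over all increasing sequences from $j$'s first turn $t_0$ to $t_l=T$.

The definition of $\kappa$ is symmetric under reversal, and $j$'s first turn becomes her last. In the reversed order only the opening report has a signal term. Hence $j$'s last report is the same sum. ∎

LEMMA **3.** *In a network without simple circles, suppose one agent has signal $1$ and the others have $0$. Then every $\beta^\sigma$ always lies in $\{0,1\}$.*

**Proof:** We use induction on the number of agents, the case of one agent being trivial. Dirac (1961) shows that a graph without simple circles either is complete or has two unlinked vertices, each of whose neighbors are pairwise linked. So there is an uninformed agent $v$ such that $N_v\cup\{v\}$ is a clique.

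By (1), all cliques containing $v$ always have a common estimate: the latest report from $N_v\cup\{v\}$, or $0$ if there is none. Thus $\beta^v-\beta^{\sigma v}=0$, and $v$'s turns change nothing. Delete them. The restriction property and the induction hypothesis give the claim for cliques without $v$. The other cliques hold $0$ or a report by one of $v$'s neighbors. ∎

Consider a wheel with hub $h$. For each clique $\sigma$ in its rim, let $D^\sigma=\beta^\sigma-\beta^{\sigma h}$. Call the wheel *balanced* if all $D^\sigma$ are zero.

LEMMA **4.**

1. *If $j$ is on the rim and $D^\sigma=0$ for all $\sigma\neq\{j\}$, then a report by $j$ adds $D^j$ to $\beta^h$ and leaves the wheel balanced.*
2. *After all rim agents speak in succession, the wheel is balanced.*
3. *In a balanced wheel, a report by $h$ sets the estimate of every clique in the wheel to $\beta^h$.*

**Proof:** By (1), a report by a rim agent $j$ adds $D^j$ to $\beta^h$. It also replaces $D^\sigma$ by $D^\sigma-D^{\sigma j}$ whenever $\sigma j$ is a clique. This gives part 1.

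The rim has no triangles. So once $j$ has spoken, $D^\sigma$ is zero on both of her rim links and stays zero while rim agents speak. The same then holds for $D^j$, which gives part 2. Part 3 is immediate from (1). ∎

**Proof of Proposition 1:** Suppose there is no wheel. By linearity, it suffices to consider a single signal equal to $1$. We show by induction on time that whenever $h$ speaks, $\beta^h\ge\beta^{jh}$ for all $j\in N_h$. By (1), no agent's estimate then falls.

Let $b$ be $h$'s previous report, and consider the interval since that report. If there is none, let $b=0$ and consider the interval since the start. For cliques $\rho\subseteq N_h$, put $\gamma^\rho=\beta^{\rho h}-b$. At the beginning of the interval, all $\gamma^\rho$ are zero and $\beta^h\ge b$.

During the interval, only reports from $N_h$ affect these numbers. When $l\in N_h$ speaks, let $\varepsilon=\beta^l-\beta^{lh}$, which is nonnegative by induction. Then $\beta^h$ rises by $\varepsilon$, and $\gamma^\rho$ changes by $\gamma^l+\varepsilon-\gamma^{\rho l}$ whenever $\rho l$ is a clique. This is rule (1) in the network induced by $N_h$, with $l$ receiving a signal $\varepsilon$ just before speaking.

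That network has no simple circle. By Lemma 3 and linearity, $\gamma^j$ is the sum of a subset of the numbers $\varepsilon$. Since $\beta^h-b$ is at least the sum of all of them, $\beta^h\ge\beta^{jh}$.

Conversely, take a wheel with rim $(v_0,\dots,v_\ell)$, and let $v_0$ hold the only signal, equal to $1$. Let $v_0,\dots,v_{\ell-1}$ speak. Each reports $1$, and $v_\ell$'s estimate becomes $2$. By Lemma 4, the wheel is balanced and the hub's estimate is $1$. The hub's report then lowers $v_\ell$'s estimate to $1$. ∎

**Proof of Observation 1:** Consider a single signal equal to $1$. Nothing changes before its holder first speaks.

An uninformed leaf of the tree only repeats her neighbor's latest report, and her turns change nothing. An informed leaf's first report acts on the remaining network as a signal to her neighbor. Afterwards her turns change nothing, and her estimate is $1$ or her neighbor's latest report. Removing leaves one at a time, we may therefore assume that the network is the wheel.

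By Lemma 4, after the holder's first report the wheel is balanced and the hub's estimate is $1$. Until the hub speaks, the rim's estimates are nonnegative by Proposition 1 and the restriction property. Once she speaks, all estimates equal $1$ forever. ∎

### A.2 Operating a cart

Only members of $B\cup R$ will speak. By the restriction property, we may take $B\cup R$ to be the entire network. Write $W_k^\circ=W_k\setminus\{a_k\}$. No member of $W_k^\circ$ has a link leaving $W_k$.

A *platform* is a set $Q$ that induces a tree and satisfies $F\subseteq Q\subseteq F\cup R$. For each $v\in R$, let $Q_v$ consist of $F$ and a shortest path from $F$ to $v$. Eligibility ensures that $Q_v$ is a platform.

Wheel $k$ *stores* $r_k$ if $y^\tau=c_\tau r_k$ for all $\tau\subseteq W_k^\circ$. By Lemma 1, this holds if all members of $W_k^\circ$ last reported $r_k$, and it persists while they are silent. A configuration $y$ is *at rest on $Q$ at level $m$* if every wheel stores a number and $y^\tau=c_\tau m$ for all $\tau$ meeting $Q$.

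Whenever $y^\tau=c_\tau m$ for all $\tau$ meeting $Q$, every clique meeting $Q$ has estimate $m$. If in addition wheel $k$ stores $r_k$, then for $\sigma\subseteq W_k$,

$$\beta^\sigma=\begin{cases}m&\text{if }\sigma a_k\text{ is a clique,}\\ r_k&\text{otherwise.}\end{cases}\tag{2}$$

Counting agents, links and triangles gives $\chi(Q)=\chi(Q\cup W_k)=1$. By Lemma 1, the $c_\tau$ therefore sum to $1$ over the cliques meeting $Q$, and to $0$ over the cliques in $W_k^\circ$. So at rest,

$$m=\sum_\tau y^\tau-\sum_{\tau\subseteq R\setminus Q}y^\tau .\tag{3}$$

**Sweeping and gathering.** In a *sweep* from $a\in Q$, the members of $Q$ speak in order of increasing distance from $a$ in the tree. Suppose that beforehand $\beta^j=\beta^{ij}$ for each $j\ne a$ with parent $i$. A report by $i$ preserves this equality, and $j$ speaks before her children. So each agent repeats her parent's report, and all of $Q$ reports the same number.

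To *gather* on $Q$, let its members speak in order of decreasing distance from some $a\in Q$, and then sweep from $a$. The first pass establishes the required equalities. Hence, if every wheel stores a number, gathering leads to rest on $Q$ with the same stores.

**Opening, laps and calls.** There are three operations on wheel $k$.

- To *open* it, let the whole rim speak, then the hub, and then all of $W_k^\circ$. By Lemma 4, it then stores the hub's report.
- In a *lap*, the rim agents other than $a_k$ speak in their order along the rim. A sweep from $a_k$ follows.
- In a *call*, the hub speaks and then the rest of $W_k^\circ$. A sweep from $a_k$ follows.

LEMMA **5.** *Start at rest on $Q$ and perform laps and calls. In each sweep, all of $Q$ reports the same number, called the current level. Say that a wheel is idle if it has had no lap since its last call, or since the start.*

1. *Suppose wheel $k$ is idle with store $r$, and the level is $L$. Successive laps on it, in alternating directions, each add $L-r$ to the level. Calls to other idle wheels in between do not affect this.*
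2. *A call to wheel $k$ subtracts from the level everything that its laps have added since it was last idle. The wheel then stores the new level.*

**Proof:** Among cliques within $Q$, speakers in $W_k^\circ$ affect only $\{a_k\}$. So the equalities needed for a sweep from $a_k$ hold, which proves the first claim. Likewise, among cliques within $W_k$, speakers outside $W_k$ affect only $\{a_k\}$. At the end of each sweep, $a_k$'s estimate equals her own report in that sweep.

*Part 1.* Write the rim as $(a_k,v_1,\dots,v_\ell)$, where $\ell\ge3$. For consecutive rim agents $i,j$, call $\beta^i-\beta^{ij}$ the *news* that $i$ holds for $j$. When $i$ speaks, this news is added to $j$'s estimate and to the news that $j$ holds for the next agent. It is then reset to zero. The news that $j$ holds for $i$ is unchanged.

By (2), there are initially two items of news, each equal to $L-r$. One is held by $v_1$ for $v_2$, and the other by $v_\ell$ for $v_{\ell-1}$.

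A forward lap carries the first item through $a_k$ and back to $v_1$, and moves the second only to $v_{\ell-1}$. A backward lap then carries the second item through $a_k$ and back to $v_\ell$, and moves the first only to $v_2$. This pattern repeats, so exactly one item reaches $a_k$ in each lap.

By (2) and Lemma 4, a call to another idle wheel leaves the level unchanged. In that call $a_k$ merely repeats her report, so no estimate in $W_k$ changes.

*Part 2.* By (2), an idle wheel is balanced and its hub's estimate equals the level. By part 1 of Lemma 4, laps on wheel $k$ keep it balanced and leave its hub's estimate unchanged.

If a move on another wheel changes the level by $\varepsilon$, then $a_k$ speaks with $D^{a_k}=\varepsilon$ and all other $D^\sigma$ zero. The hub's estimate changes by $\varepsilon$, and balance is restored.

Hence the level exceeds the hub's estimate by exactly the amount that laps on wheel $k$ have added. By part 3 of Lemma 4, a call makes the hub's estimate both the store and the level. ∎

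At rest at level $m$, write $d_k=r_k-m$. Lemma 5 gives three routines, each ending at rest at level $m$.

**Transfer.** Perform $n\ge0$ laps on wheel $i$, call wheel $j$, and call wheel $i$. This routine, $T_{ij}(n)$, changes $(d_i,d_j)$ to $(0,-nd_i)$ and leaves the other stores alone. Write $T_{ij}=T_{ij}(1)$.

**Recall.** Perform $T_{ij}$ and then $T_{ji}$. The level passes through $m+d_i=r_i$, and wheel $i$ ends by storing $r_i$ again. Only the store of wheel $j$ is lost.

**Dismissal.** Let $v\notin F$ be a leaf of $Q$, with neighbor $i$ in $Q$. Take a sequence of laps and calls from rest to rest that passes through level $t$. At each of $v$'s turns we have $\beta^v=\beta^{iv}$, so her report changes no estimate within $Q\cup B$.

By the restriction property, we may delete all her turns except one at which she reports $t$, without altering any other report. Append a sweep of $Q\setminus\{v\}$. The result is rest on $Q\setminus\{v\}$, with the same final level and stores, and $v$'s last report is $t$. We say that $v$ is *dismissed at $t$*.

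Finally, a *visit* to $v\in R$ starts at rest on $F$. It gathers on $Q_v$ and then dismisses the members of $Q_v\setminus F$ one by one, starting with $v$. It ends at rest on $F$.

### A.3 Proofs for Section 5

LEMMA **6.** *Let the cart have two wheels. Suppose $y$ is at rest on $F$ at level $1$, the stores are $0$ and $1$ in either order, and $y^\tau=0$ for all $\tau\subseteq R$. For any integers $(t_i)_{i\in R}$, some continuation makes $t_i$ the last report of each $i\in R$, and a common integer $t_0$ the last report of all of $B$. If all $t_i$ are zero, then $t_0=1$. For bounded degree, the length is $O(I^4(1+\max_i|t_i|))$.*

**Proof:** All coordinates of $y$ are integers, and by (3) their total is $1$. Call a configuration at rest *primed* if some $|d_i|=1$. The initial configuration is primed. A transfer turns $d_i=\pm1$ into $d_j=\mp1$, so either sign is available. From a primed configuration we can do two things.

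(a) *Pass through any integer level and end primed.* Choose the sign of $d_i$ so that laps move the level toward the desired value. Perform one lap on $i$ and call $j$. Continue the laps on $i$ as far as needed, and call $i$. At the end, $|d_j|=1$.

(b) *Store any integer.* Choose the sign of $d_i$ and use $T_{ij}(n)$ for a suitable $n$.

Now treat each $v\in R$ in turn, starting primed and at rest on $F$. By (3), gathering on $Q_v$ will lead to the level

$$m^+=1-\sum_{\tau\subseteq R\setminus Q_v}y^\tau .$$

By Lemma 1, this integer is unaffected by reports from $B\cup Q_v$. So first use (b) to store $m^++1$, and then visit $v$. After the gathering the configuration is primed, and (a) lets us dismiss each agent $i$ on the path at $t_i$. We end primed and at rest on $F$.

After the last visit, call both wheels. All of $B$ then reports the level $t_0$. By (3), $t_0=1$ if all $t_i$ are zero.

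For the length, let $M=1+\max_i|t_i|$. Between visits, $|y^\tau|\le|c_\tau|M$ for all $\tau\subseteq R$. With bounded degree we have $\sum_\tau|c_\tau|=O(I)$, so every level at rest is $O(IM)$ by (3). There are $O(I^2)$ uses of (a) and (b). Each takes $O(IM)$ laps of $O(I)$ turns. ∎

**Proof of Proposition 2:** The order has three parts.

*Step 1: Collecting $z$.* Consider an auxiliary problem in which the hub $h$ of wheel 1 has signal $1$ and all other signals are zero. Let $h$ speak, then her whole rim, and then gather on $F$. The stores are $1$ and $0$, and the level is $1$ by (3). Continue as in Lemma 6 with $t_j=w_j$, and put $w_0=t_0$.

The actual order begins with the reverse of this auxiliary order. By Lemma 2, its final speaker $h$ reports $z$, whatever the signals. Her rim has spoken just before her, so by Lemma 4 all estimates in $W_1$ now equal $z$. Let $W_1^\circ$ speak, open wheel 2, and gather on $F$. We are at rest with $r_1=z$.

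*Step 2: Spreading $z$.* Visit each member of $R$, using recalls of wheel 1 to dismiss every agent at $z$. Then call wheel 2. We are at rest on $F$ at some level $m$, with stores $r_1=z$ and $r_2=m$. Every member of $R$ has last reported $z$.

*Step 3: Separating the agents.* Let $\eta^\tau=c_\tau$ if $\tau$ meets $F\cup W_2$, and $\eta^\tau=0$ otherwise. By Lemma 1, the current configuration is

$$y=z\,c+(m-z)\,\eta .$$

Summing over cliques gives $X=\chi z+(m-z)$, because $\chi(F\cup W_2)=1$.

The configuration $c$ is fixed by every turn and produces only reports of $1$. The configuration $\eta$ does not depend on the signals and satisfies the hypotheses of Lemma 6. Apply that lemma's continuation with $t_i=u_i$. By linearity, agent $i$'s last report is $z+u_i(m-z)=z+u_i(X-\chi z)$.

Step 2 takes $O(I^3)$ turns, so Lemma 6 gives the bound on the length. ∎

**Proof of Proposition 3:** Number the wheels $0,1,\dots,k+1$, and use $l=k+1$ as a spare.

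*Step 1: Arithmetic.* Let $i\ne j$ be wheels other than $l$. The sequence $T_{il},T_{ji},T_{lj}$ implements the map

$$J:(d_i,d_j)\mapsto(-d_j,\ d_i).$$

Next consider the following moves, in which $d_i$ and $d_j$ denote the initial values. Each entry follows from Lemma 5.

| Move | Level minus $m$ | New store minus $m$ |
|---|---|---|
| lap on $i$ | $-d_i$ | |
| call $l$ | $-d_i$ | $-d_i$ |
| lap on $j$ | $-2d_i-d_j$ | |
| call $i$ | $-d_i-d_j$ | $-d_i-d_j$ |
| call $j$ | $0$ | $0$ |

Followed by $T_{lj}$, they implement

$$S:(d_i,d_j)\mapsto(-d_i-d_j,\ d_i).$$

The composition $J^3S$ sends $(d_i,d_j)$ to $(d_i,d_j+d_i)$. Since $J^4$ and $S^3$ are the identity, its inverse is $S^2J$. So on any platform we can add any integer multiple of $d_i$ to $d_j$, changing no other store except the spare.

*Step 2: Reading the signals.* The rows of $(w_{ij})$ generate a free abelian group of rank at most $k$. Hence $w_{ij}=\sum_{s=1}^kU_{is}V_{sj}$ for some integer matrices $U$ and $V$. Write $\equiv$ for equality of linear forms in the signals up to an integer multiple of $x_B$.

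Open every wheel and gather on $F$. By (3), the level is $x_B$. Call every wheel, so that each stores $x_B$.

Number the audience $1,\dots,n$ in order of increasing distance from $F$, and visit its members in this order. Dismiss every agent at $x_B$ by recalling wheel $0$ with the help of the spare.

Consider the moment after gathering on $Q_t$. The audience members $j>t$ have never spoken, and those $j<t$ outside $Q_t$ last reported $x_B$. By Lemma 1 and (3), the level satisfies

$$m\equiv X_t:=x_1+\dots+x_t .$$

So $d_0\equiv-X_t$. Before the dismissals, we can use Step 1 to add any integer multiple of $X_t$ to each of $r_1,\dots,r_k$, up to multiples of $x_B$. The store $r_0$ remains $x_B$. Since $x_t=X_t-X_{t-1}$, the multiples can be chosen so that after the last visit

$$r_s\equiv\sum_jV_{sj}x_j\qquad(s=1,\dots,k).$$

*Step 3: Writing the reports.* Visit each audience member again. To dismiss an agent $i$, first subtract $d_0$ from each of $d_1,\dots,d_k$. Then add $U_{is}$ times the new $d_s$ to $d_0$, for each $s$. In terms of the original stores, wheel $0$ now stores

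$$r_0+\sum_{s=1}^kU_{is}(r_s-r_0)\equiv\sum_jw_{ij}x_j ,$$

whatever the level. Dismiss $i$ at this value by a recall, and undo the additions. ∎

**Proof of Proposition 4:** For large $n$, every local network is isomorphic to that of the infinite lattice. This gives the first claim. For the second, we work in $\mathbb Z^d$ and use two facts.

*Paths around a box.* There is a constant $C$ such that any two points at sup-distance more than $C$ from a box are joined by a path that avoids the box. Indeed, since $d\ge2$, the complement of the enlarged box is connected by unit coordinate steps. Each such step can be replaced by a fixed sequence of steps from $A$. The same holds on a torus that is large relative to the box.

*Rays.* Fix a wheel $W$ and a linear function $f$ that is injective on $\mathbb Z^d$. Call the maximizer of $f$ on a finite set its *top*. Replacing $f$ by $-f$ if necessary, assume that the top of $W$ is on its rim. Let $s$ be the top of $A$.

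If a finite set $H$ has top $a$, its *ray* is $a+s,a+2s,\dots$. The only link between $H$ and its ray joins $a$ to $a+s$, since every other such pair differs in $f$ by more than $f(s)$.

We now construct carts whose top is on the frame, starting from $W$ with its top as the frame. Given such a cart $B$ with top $a$, take a translate $W'$ of $W$ with top $a'$. Place it far away in a direction not parallel to $s$, so that $B$ and its ray neither meet nor are linked to $W'$ and its ray.

By the two facts, some path from $a$ to $a'$ has an interior that avoids $(B\cup W')\setminus\{a,a'\}$ and all neighbors of that set. Add $W'$ and a shortest such path to $B$. The result is a cart with one more wheel, and its top is again on the frame.

Once there are $q$ wheels, the audience contains the cart's ray. It therefore contains every point at distance more than $C$ from a box enclosing the cart and its neighbors. The cart and a sufficiently long segment of the ray embed in every large torus, where the same conclusion holds. ∎

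**Proof of Proposition 5:** In part 1, $Ip^2\to0$. So the expected number of wheels is at most

$$\sum_{\ell\ge4}I^{\ell+1}p^{2\ell}=O(I^5p^8)\to0 .$$

For part 2, consider the cart whose $q$ wheels have rims of length four, and whose frame is a path from the first axle to the last, with two agents between consecutive axles. Every subgraph of a wheel has at most $8/5$ links per agent. Each connecting segment adds at most one link with one inner agent, or three links with both. So every nonempty subgraph of the cart, with $v$ agents and $e$ links, satisfies

$$I^vp^e\ge(Ip^{8/5})^v\to\infty .$$

When this quantity tends to infinity for all nonempty subgraphs of a fixed graph, the number of copies of that graph, divided by its mean, tends to one in probability (Janson, Łuczak, and Ruciński (2000, Section 3.1)). The expected number of copies with an extra link is $O(p)$ times that mean. By Markov's inequality, an induced copy exists with probability tending to one.

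It remains to bound the audience. Fix any set $B$ of the cart's size and any $a\in B$. By Chernoff's bound, with probability $1-e^{-\Omega(Ip)}$ at most $2|B|Ip$ outsiders are linked to $B$, and some outsider $t$ is linked to $a$ and to no other member of $B$.

Condition on the links to $B$. Agent $t$ and the outsiders with no link to $B$ form a random network on at least $I/2$ agents. It is disconnected with probability at most

$$\sum_{j\ge1}\big(Ie^{-pI/4}\big)^j=e^{-\Omega(Ip)},$$

where we use $Ip\ge I^{3/8}$ for large $I$.

There are only polynomially many pairs $(B,a)$. So these conclusions hold for all of them simultaneously, with probability tending to one. Applied to an induced cart and a member of its frame, they show that the audience omits only $O(Ip)$ agents. ∎
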